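# Semiparametric analysis for paired comparisons with feedback from past results

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric paired-comparison models leave the link function unspecified and fix the scale of the merits through a special regressor, an exogenous covariate with wide support. In sports data, the previous period's winning percentage has been used for this purpose. However, this covariate is produced by the model itself, and in a large stable league it settles at a function of the merits. We ask whether it can still serve as a special regressor, and show that it can. The chance fluctuations of a winning percentage form an approximate autoregression, and a merit difference equals the integral of $1/\rho-1$ along the league table, where $\rho$ is the autoregressive coefficient. This gives an explicit estimator that needs only four consecutive league tables. With $n+1$ items and $T$ comparisons per pair and period, its uniform error is of order $\sqrt{\log n/(nT)}+n^{-1/2}$, and it is asymptotically normal. The rate is minimax optimal even among procedures that know the link and observe every comparison in those periods. For the normalized coefficients of the other covariates, the optimal rate is $n^{-1/2}$, in place of the $n^{-1}$ obtained with an exogenous special regressor.

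## 1. Introduction

Paired comparisons measure the merits of items that meet two at a time, as teams do in a league. The Bradley–Terry and Thurstone models convert a merit difference into a winning probability through a known link. Song, Qu, Yan and Chen (2026) allow the link $F$ to be unknown and include covariates:

$$\mathbb P(i\text{ beats }j)=F(\theta_i-\theta_j+\gamma X_{ij}+Z_{ij}^\top\eta).\tag{1.1}$$

Here $X_{ij}$ is a special regressor in the sense of Lewbel (2000). It is exogenous and continuous, and its support is wide enough to offset the rest of the latent index. It also supplies the unit of measurement. With $n+1$ items, they estimate $\theta_i/\gamma$ at rate $n^{-1/2}$ and $\eta/\gamma$ at rate $n^{-1}$.

In their analysis of NBA games, $X_{ij}$ is the difference between the two teams' winning percentages in the preceding month. This choice lies outside their theory for two reasons. First, it depends on earlier outcomes, so the model feeds back into itself. Second, a winning percentage is an average of many outcomes, so $X_{ij}$ concentrates at a value determined by the merits. To first order, $\gamma X_{ij}$ cannot be distinguished from a merit difference.

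In this study, we ask whether the past winning percentage can nevertheless serve as a special regressor, and at what cost. The answer comes from its small chance component. An item that is lucky in one period is slightly stronger in the next. The size of this response, measured at each position in the league table, determines the merit scale without knowledge of $F$.

We turn this observation into an estimator, derive its asymptotic distribution, and prove matching lower bounds. The cost is an error of order $n^{-1/2}$ in the unit of measurement, which additional comparisons within a period cannot reduce. More comparisons measure the response more precisely, but they shrink the chance component by the same factor.

### 1.1 Literature review

Simons and Yao (1999) developed asymptotic theory for the Bradley–Terry model with many items. Fan, Hou and Yu (2024) and Dong et al. (2024) added exogenous covariates under a known link. Unknown links in static models are studied by Oliveira, Ailon and Davidov (2018), by Gao (2020) for networks, and by Song et al. (2026). A static analysis may recover the total strength of an item, but it does not separate merit from the effect of the past record.

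Past results enter the parametric sports model of Cattelan, Varin and Firth (2013). They also drive the hierarchy models of Bonabeau, Theraulaz and Deneubourg (1996), Pósfai and D'Souza (2018), and Kawakatsu et al. (2021). These hierarchy models have stability thresholds similar to Condition 2 below, and the model of Pósfai and D'Souza includes intrinsic abilities.

The closest semiparametric results are in econometrics. Honoré and Lewbel (2002) allow lagged outcomes in binary panels, but require a separate exogenous special regressor. Gao and Niu (2026) allow lagged network statistics and fixed effects. They obtain identifying inequalities for an unknown link and point identification for the logistic link. To our knowledge, consistent estimation, limit distributions and minimax rates have not been obtained when the link is unknown and the lagged score is itself the special regressor.

We borrow three ideas. The use of a lagged difference as an instrument is due to Anderson and Hsiao (1981). Horowitz (1996) recovers an unknown transformation by integrating an estimate of its derivative. For the other covariates we use the maximum score criterion of Manski (1975).

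Section 2 gives the model, the identification formula and the estimator. Section 3 states the theoretical results, and Section 4 is a summary. The proofs are in the Supplementary Material that follows.

**Notations:** Let $\mathbf e_i$ be the $i$th coordinate vector and $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. Positive constants $c,C$ may change from line to line and depend only on the fixed quantities in the conditions. Throughout, $n$ is sufficiently large. We write $Y=\widetilde O(a_n)$ if, for every $A>0$, there is $C_A$ such that $\mathbb P\{|Y|>a_n(\log n)^{C_A}\}\le n^{-A}$ for large $n$, uniformly in the indices of $Y$. "With high probability" has the same meaning. Such bounds survive a maximum over polynomially many indices.

## 2. Model, Identifiability and Estimation

### 2.1 Paired-comparison model with feedback

The items are labeled $0,\dots,n$. In each period $s$, every pair is compared $T$ times, so each item takes part in $m=nT$ comparisons. Let $a_{ijt,s}=1-a_{jit,s}$ indicate that $i$ wins its $t$th comparison with $j$ in period $s$. The *league table* $W_s$ has entries

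$$W_{is}=\frac1m\sum_{j\ne i}\sum_{t=1}^T a_{ijt,s}.$$

Let $\mathcal F_s$ contain all outcomes and covariates up to period $s$. Given $\mathcal F_{s-1}$, the pairs $(a_{ijt,s},Z_{ijt,s})$ with $i<j$ are independent. Each $Z_{ijt,s}=-Z_{jit,s}$ has the law of a fixed vector $Z$, and

$$\mathbb P(a_{ijt,s}=1\mid\mathcal F_{s-1},Z_{ijt,s})=F\{\theta_i-\theta_j+\gamma(W_{i,s-1}-W_{j,s-1})+Z_{ijt,s}^\top\eta\}.\tag{2.1}$$

We set $\theta_0=0$. As in Song et al. (2026), the targets are the sign of $\gamma$ and the normalized parameters

$$\beta_i=\theta_i/\gamma,\qquad \alpha=\eta/\gamma.$$

Put $G(x)=\mathbb E F(x+Z^\top\eta)$ and $g=G'$. Then

$$\mathbb E(W_s\mid\mathcal F_{s-1})=\Psi(\theta+\gamma W_{s-1}),\qquad \Psi_i(v)=\frac1n\sum_{j\ne i}G(v_i-v_j).$$

### 2.2 Identifiability and Estimation

The constants $M\ge1$, $c_0>0$ and $q\in(0,1)$ below are fixed. The quantities $\theta$, $\gamma$ and $T$ may depend on $n$.

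**Condition 1.** The distribution function $F$ satisfies $F(x)+F(-x)=1$ and $F'>0$, and has three bounded continuous derivatives. The vector $Z$ is bounded and has the same law as $-Z$. None of $F$, $\eta$ and the law of $Z$ depends on $n$. Moreover, $|\gamma|\le M$ and $\|\theta\|_\infty\le M$.

**Condition 2.** We have $|\gamma|\sup_xg(x)\le q$ and $1\le T\le n^M$. The league started from an arbitrary table in $[0,1]^{n+1}$ at least $(\log n)^2$ periods before period $0$.

Condition 2 says that the feedback is stable and that the league has had time to settle. It covers the stationary league. For the logistic link without $Z$, stability means $|\gamma|<4$.

**Condition 3.** We have $\operatorname{osc}(\theta)\ge c_0$. Every interval $I\subset[\min_i\theta_i,\max_i\theta_i]$ with $|I|\ge Mn^{-1/2}$ contains between $c_0n|I|$ and $Mn|I|$ merits.

Condition 3 holds for equally spaced merits. It also holds, with probability tending to one, for merits sampled from a density bounded above and below on an interval.

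Some restriction on gaps is necessary. Suppose that there is no $Z$, that $0<|\gamma|\le1/3$, and that the merits take the values $0$ and $1$. Replace the value $1$ by $2$. Replace $F$ by a symmetric link $\widetilde F$ that equals $F$ on $[-1/3,1/3]$ and satisfies $\widetilde F(x+1)=F(x)$ for $x\ge2/3$. The law of the data is unchanged, but $\beta$ is doubled.

**Lemma 1.** *Under Conditions 1–2, the equation $w=\Psi(\theta+\gamma w)$ has a unique solution in $[0,1]^{n+1}$. Define*

$$u=\theta+\gamma w,\qquad \psi(t)=\frac1n\Big\{\sum_{j=0}^nG(t-u_j)-\frac12\Big\},\qquad \rho(v)=\gamma\psi'\{\psi^{-1}(v)\}.$$

*Then $w_i=\psi(u_i)$. On a fixed neighborhood of $[\min_iw_i,\max_iw_i]$, we have $c|\gamma|\le|\rho|\le q_1:=(1+q)/2$, and $\rho$ has two bounded derivatives. The quantities $\theta_i$, $u_i$ and $w_i$ are increasing bi-Lipschitz functions of one another, with constants independent of $n$.*

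We call $w$ the equilibrium table. Since $\theta_i=\psi^{-1}(w_i)-\gamma w_i$ and $(\psi^{-1})'=\gamma/\rho$, we obtain the formula on which the paper rests.

**Corollary 1.** *If also $\gamma\neq0$ and $\kappa=1/\rho$, then*

$$\beta_i-\beta_j=\int_{w_j}^{w_i}\{\kappa(v)-1\}\,dv.\tag{2.2}$$

The next lemma shows how $\rho$ appears in the tables. Write $\rho_i=\rho(w_i)$, $\kappa_i=\kappa(w_i)$ and $L=\lceil(\log n)^{3/2}\rceil$, and define

$$x_s=\sqrt m\,(W_s-w),\qquad \zeta_s=\sqrt m\,\{W_s-\mathbb E(W_s\mid\mathcal F_{s-1})\}.$$

**Lemma 2.** *Under Conditions 1–2, for $-2L\le s\le3$, we have $\|x_s\|_\infty=\widetilde O(1)$ and*

$$x_{is}=\rho_ix_{i,s-1}+\zeta_{is}+r_{is},\qquad r_{is}=\widetilde O(n^{-1/2}).\tag{2.3}$$

Thus the regressor of a given pair stays within $\widetilde O(m^{-1/2})$ of $w_i-w_j$. By Lemma 1, an item that leads in the table by a fixed margin is therefore the favorite, whatever the sign of $\gamma$. In particular, the trend of winning rates across values of the regressor, which Song et al. (2026) use to choose this sign, does not identify it in model (2.1).

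Let $D_{is}=W_{is}-W_{i,s-1}$. Differencing (2.3) shows that $D_{i3}-\rho_iD_{i2}$ is close to $m^{-1/2}(\zeta_{i3}-\zeta_{i2})$, which is uncorrelated with $D_{i1}$. This suggests the following estimator, based on $W_0,\dots,W_3$.

Put $K=\lceil n^{2/7}\rceil$ and $b=(n+1)/K$. Sort the items by $W_{i1}$, breaking ties by label. Cut the list into consecutive groups $B_1,\dots,B_K$ whose predetermined sizes are within one of $b$. Define

$$\widehat\kappa_k=\frac{\sum_{i\in B_k}D_{i1}D_{i2}}{\sum_{i\in B_k}D_{i1}D_{i3}},\qquad \widehat w_k=\frac{\sum_{i\in B_k}D_{i1}D_{i3}W_{i1}}{\sum_{i\in B_k}D_{i1}D_{i3}}.\tag{2.4}$$

Let $\widehat\phi_k$ be the hat functions of the nodes $\widehat w_k$. That is, $\widehat\phi_k(\widehat w_l)=\mathbb I(k=l)$, and $\widehat\phi_k$ is linear between nodes and constant beyond the end nodes. Set $\widehat\kappa=\sum_k\widehat\kappa_k\widehat\phi_k$ and

$$\widehat\mu_i=\frac12\sum_{s=2}^3\Big\{\int_{1/2}^{W_{is}}\widehat\kappa(v)\,dv-W_{i,s-1}\Big\},\qquad \widehat\beta_i=\widehat\mu_i-\widehat\mu_0.\tag{2.5}$$

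If a denominator vanishes or the nodes are not increasing, set $\widehat\beta=0$. Given the tables, the computation takes $O(n\log n)$ operations.

## 3. Theoretical Results

The bounds in this section are uniform over $\theta$, $\gamma$, $T$ and the initial table, subject to the stated conditions.

**Theorem 1.** *Suppose that Conditions 1–3 hold and $|\gamma|\ge c_0$. Then*

$$\|\widehat\beta-\beta\|_\infty=O_p\Big(\sqrt{\frac{\log n}{nT}}+\frac1{\sqrt n}\Big).$$

To state the limit distribution, put $p_{ij}=G(u_i-u_j)$ and $\sigma_i^2=n^{-1}\sum_{j\ne i}p_{ij}(1-p_{ij})$. Let $B_k^*$ be the groups obtained by sorting $w$ in place of $W_1$. Let $\bar w_k$ be the mean of $w_i$ over $B_k^*$, and let $\phi_k$ be the hat functions of the nodes $\bar w_k$. With $\bar\rho_k=\rho(\bar w_k)$, define

$$s_{ij}^2=\frac{\kappa_i^2\sigma_i^2+\kappa_j^2\sigma_j^2}{2m}+\frac1b\sum_{k=1}^K\Big(\int_{w_j}^{w_i}\phi_k\Big)^2V(\bar\rho_k),\qquad V(\rho)=\frac{4(1+\rho)}{\rho^4(1-\rho)^2}.\tag{3.1}$$

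The first term comes from the results of items $i$ and $j$. The second is the error of the scale, which accumulates along the part of the table between them. It involves the link only through $\rho$.

The variance can be estimated from the same four tables. Let $k(i)$ be the group containing $i$, let $\widehat\nu_k=b^{-1}\sum_{i\in B_k}(\widehat\kappa_kD_{i3}-D_{i2})^2$, and put

$$\widehat s_{ij}^{\,2}=\frac{\widehat\nu_{k(i)}+\widehat\nu_{k(j)}}4+\frac1b\sum_{k=1}^K\Big(\int_{W_{j1}}^{W_{i1}}\widehat\phi_k\Big)^2V(1/\widehat\kappa_k).$$

**Theorem 2.** *Suppose that the conditions of Theorem 1 hold and $i\ne j$. If $T$ is bounded or $|\theta_i-\theta_j|$ is bounded away from zero, then $s_{ij}\asymp n^{-1/2}$, $\widehat s_{ij}/s_{ij}\to1$ in probability, and*

$$\frac{\widehat\beta_i-\widehat\beta_j-(\beta_i-\beta_j)}{\widehat s_{ij}}\ \xrightarrow{d}\ N(0,1).$$

We next consider the sign of $\gamma$ and the other covariates. Define

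$$\widehat\varsigma=-\operatorname{sign}\Big(\sum_iD_{i1}D_{i3}\Big),\qquad \widehat v_{ij}=\widehat\beta_i-\widehat\beta_j+W_{i3}-W_{j3}.$$

Using the comparisons of period 4, let $\widehat\alpha$ maximize

$$R(\alpha')=\frac{2\widehat\varsigma}{(n+1)m}\sum_{i<j}\sum_{t=1}^T(2a_{ijt,4}-1)\operatorname{sign}(\widehat v_{ij}+Z_{ijt,4}^\top\alpha')$$

over a fixed ball containing $\alpha$.

**Condition 4.** The smallest eigenvalue of $\mathbb E[ZZ^\top\mathbb I\{|Z^\top\eta|\le\operatorname{osc}(u)-c_0\}]$ is at least $c_0$.

For a home-field indicator $Z=\pm1$, Condition 4 requires the home advantage to be smaller than the spread of the strengths $u_i$.

**Theorem 3.** *Suppose that Conditions 1–3 hold.*

*(a) If $\sqrt n|\gamma|\to\infty$, then $\mathbb P(\widehat\varsigma=\operatorname{sign}\gamma)\to1$.*

*(b) If $|\gamma|\ge c_0$ and Condition 4 holds, then $\|\widehat\alpha-\alpha\|_2=O_p(n^{-1/2})$.*

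The instrument is needed. By (S.8) below, regressing $D_{i2}$ on $D_{i1}$ gives a negative slope with high probability for every admissible $\gamma$. This is a form of the bias found by Nickell (1981), and it persists although each item plays $nT$ times per period.

The last theorem shows that the preceding rates cannot be improved.

**Theorem 4.** *Suppose that Conditions 1–3 hold at $(\theta,\gamma)$, and let $S\ge1$. Consider procedures that know $F$ and observe all outcomes and covariates in periods $0,\dots,S$. There are a constant $c>0$, independent of $n,T,S$, and a finite set $\mathcal N$ of values of $(\theta,\gamma)$ with the following properties. Every member of $\mathcal N$ satisfies Conditions 1–3 with other fixed constants.*

*(a) If $|\gamma|\ge c_0$, then for any estimators $\widetilde\beta,\widetilde\alpha$ and any $i$, each of the events*

$$|\widetilde\beta_i-\beta_i|\ge\frac{c|\theta_i|}{\sqrt{nS}},\qquad \|\widetilde\alpha-\alpha\|_2\ge\frac{c\|\eta\|_2}{\sqrt{nS}},\qquad \|\widetilde\beta-\beta\|_\infty\ge c\sqrt{\frac{\log n}{nTS}}$$

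*has probability at least $c$ under some member of $\mathcal N$, the targets being evaluated at that member.*

*(b) If $0<|\gamma|\le M/\sqrt{nS}$, then every rule for choosing the sign of $\gamma$ errs with probability at least $c$ under some member of $\mathcal N$.*

Some merit satisfies $|\theta_i|\ge c_0/2$, so for a fixed number of periods the rate in Theorem 1 is minimax optimal. So are the threshold in Theorem 3(a) and, when $\eta\neq0$, the rate in Theorem 3(b). The first two bounds in part (a) do not involve $T$. Both come from uncertainty about the unit $\gamma$.

## 4. Summary

The past winning percentage violates the usual requirements on a special regressor, yet it identifies the merits under an unknown link. Four league tables give rate-optimal estimates and asymptotically valid confidence intervals. The accuracy of the unit of measurement is limited by the numbers of items and periods, however many comparisons are made in each period.

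We have established optimal rates, but not optimal constants, and we report no numerical study. The constants can be large: $V(1/2)=384$, so estimator (2.5) should not be expected to be accurate in a league of thirty teams. The efficiency bound, sparse schedules and unstable feedback remain open.

## Supplementary Material

### S1. Proof of Lemma 1

Put $\bar g=\sup g$. Call $\mathcal L$ a *comparison Laplacian* if

$$(\mathcal Lx)_i=\frac1n\sum_j\omega_{ij}(x_i-x_j),\qquad \omega_{ij}=\omega_{ji}\in[0,\bar g].$$

Such a matrix is symmetric, the entries of $\mathcal Lx$ sum to zero, and

$$\|\gamma\mathcal Lx\|_2\le q_1\|x\|_2,\qquad \operatorname{osc}(\gamma\mathcal Lx)\le q_1\operatorname{osc}(x).\tag{S.1}$$

The first bound follows from $0\le x^\top\mathcal Lx\le\bar g(n+1)\|x\|_2^2/n$. For the second, sum over $j$ the inequality

$$\omega_{ij}(x_i-x_j)-\omega_{lj}(x_l-x_j)\le\bar g(\max x-x_j)+\bar g(x_j-\min x)=\bar g\operatorname{osc}(x).$$

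Since $g$ is even, the mean value theorem gives $\Psi(v)-\Psi(v')=\mathcal L(v-v')$ for some comparison Laplacian. Hence $v\mapsto\Psi(\theta+\gamma v)$ is a contraction of $[0,1]^{n+1}$ and has a unique fixed point.

The identity $w_i=\psi(u_i)$ follows from $G(0)=1/2$. On $[\min u-1,\max u+1]$, we have $c\le\psi'\le\bar g(n+1)/n$, and $\psi''$ and $\psi'''$ are bounded. This gives the claims about $\rho$. Finally, the map $v\mapsto\psi^{-1}(v)-\gamma v$ sends $w_i$ to $\theta_i$. Its derivative is $(1-\rho)/(\psi'\circ\psi^{-1})\in[c,C]$. ∎

### S2. Proof of Lemma 2

We also prove the refinement

$$r_{is}=m^{-1/2}\lambda_ix_{i,s-1}^2+H_{is}+\widetilde O(n^{-1}),\tag{S.2}$$

where $\lambda_i=\gamma^2\psi''(u_i)/2$, $H_{is}=\widetilde O(n^{-1/2})$ and $H_{is}-H_{ls}=\widetilde O(n^{-1/2}|w_i-w_l|)$.

Let $p_{ij,s}=\mathbb P(a_{ijt,s}=1\mid\mathcal F_{s-1})$. For an $\mathcal F_{s-1}$-measurable vector $y$,

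$$y^\top\zeta_s=m^{-1/2}\sum_{i<j}\sum_t(y_i-y_j)(a_{ijt,s}-p_{ij,s}).$$

Hoeffding's lemma therefore gives

$$\mathbb E\{\exp(y^\top\zeta_s)\mid\mathcal F_{s-1}\}\le\exp(\|y\|_2^2/4).\tag{S.3}$$

In particular, $\|\zeta_s\|_\infty=\widetilde O(1)$.

We have $x_s=\gamma\mathcal L_sx_{s-1}+\zeta_s$ for a random comparison Laplacian $\mathcal L_s$, and the entries of $x_s$ sum to zero. Note that $q_1^L$ is smaller than every power of $1/m$, and that $(\log n)^2\ge6L$. By (S.1), for $-4L\le s\le3$,

$$\|x_s\|_\infty\le\operatorname{osc}(x_s)\le2\sum_{l<L}q_1^l\|\zeta_{s-l}\|_\infty+2q_1^L\sqrt m=\widetilde O(1).$$

Now let $\mathcal L$ have the deterministic weights $g(u_i-u_j)$. By Taylor's theorem, $x_s=\gamma\mathcal Lx_{s-1}+\zeta_s$ up to a remainder of sup norm $\widetilde O(m^{-1/2})$. Also $\|(\gamma\mathcal L)^lx\|_\infty\le2q_1^l\|x\|_\infty$ by (S.1). Iteration gives, for $-3L\le s\le 3$,

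$$\Big\|x_s-\sum_{l<L}(\gamma\mathcal L)^l\zeta_{s-l}\Big\|_\infty=\widetilde O(m^{-1/2}).$$

Combining this with (S.1) and (S.3), we obtain, for deterministic $y$ with $\|y\|_\infty\le C$,

$$n^{-1}y^\top x_s=\widetilde O(n^{-1/2}).\tag{S.4}$$

Write $x=x_{s-1}$. A second-order expansion gives

$$x_{is}-\zeta_{is}=\frac\gamma n\sum_jg(u_i-u_j)(x_i-x_j)+\frac{\gamma^2}{2n\sqrt m}\sum_jg'(u_i-u_j)(x_i-x_j)^2+\widetilde O(m^{-1}).$$

The terms in $x_i$ alone equal $\rho_ix_i+m^{-1/2}\lambda_ix_i^2$. The terms in $x_ix_j$ total $\widetilde O(n^{-1})$ by (S.4). The remaining terms are

$$H_{is}=-\frac\gamma n\sum_jg(u_i-u_j)x_j+\frac{\gamma^2}{2n\sqrt m}\sum_jg'(u_i-u_j)x_j^2.$$

By (S.4), $H_{is}=\widetilde O(n^{-1/2})$. To bound $H_{is}-H_{ls}$ when $u_i\ne u_l$, apply (S.4) with $y_j=\{g(u_i-u_j)-g(u_l-u_j)\}/(u_i-u_l)$. Then use the Lipschitz continuity of $g'$ and Lemma 1. ∎

### S3. Averages over the groups

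In this section Conditions 1–3 hold, and $\gamma$ may be arbitrarily small. Put $h=1/K$ and $\epsilon=n^{-3/14}$. We repeatedly use

$$\sqrt n/b\asymp\epsilon,\qquad b^{-1/2}\le Ch\le C\epsilon,\qquad h\epsilon\asymp n^{-1/2},\qquad \epsilon b^{-1/2}\asymp h^2\asymp n^{-4/7}.\tag{S.5}$$

By Lemma 1, Condition 3 also holds for $w$ and $u$, with other constants. Thus each $B_k^*$ spans an interval of length $O(h)$, and at most half of its members lie in any interval of length $ch$. It follows that $\bar w_{k+1}-\bar w_k\asymp h$.

Let $\delta=\|W_1-w\|_\infty=\widetilde O(n^{-1/2})$. Corresponding order statistics of $W_1$ and $w$ differ by at most $\delta$. Hence, if $i\in B_k\triangle B_k^*$, then $w_i$ is within $2\delta$ of an extreme value of $w$ on $B_k^*$. Therefore

$$|B_k\triangle B_k^*|=\widetilde O(\sqrt n),\qquad \max_{i\in B_k}|w_i-\bar w_k|\le Ch\ \text{ with high probability}.\tag{S.6}$$

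Both $\rho_i$ and $\sigma_i^2$ are Lipschitz functions of $w_i$, and $\sigma_i^2\asymp1$. Let $\bar\sigma_k^2$ be the mean of $\sigma_i^2$ over $B_k^*$. Let $\xi_i=(\xi_{i0},\dots,\xi_{i3})$ be centered Gaussian with covariances $\sigma_i^2\rho_i^{|s-s'|}/(1-\rho_i^2)$.

**Lemma 3.** *For each monomial $P$ of degree one, two or three, and each deterministic $y$ with $\|y\|_\infty\le C$,*

$$\frac1b\sum_{i\in B_k}y_i\{P(x_{i0},\dots,x_{i3})-\mathbb EP(\xi_i)\}=\widetilde O(\epsilon).$$

*Proof.* By (S.5)–(S.6), we may replace $B_k$ by $B_k^*$. Partition $B_k^*$ into deterministic blocks with sizes between $\sqrt n$ and $3\sqrt n$. It suffices to bound the average over one block $A$ by $\widetilde O(n^{-1/4})$.

We first show that, for $-L\le s\le3$, $d\in\{1,2,3\}$ and $\mathcal F_{s-1}$-measurable weights $z_i=\widetilde O(1)$,

$$\frac1{|A|}\sum_{i\in A}z_i\{\zeta_{is}^d-\sigma_i^2\,\mathbb I(d=2)\}=\widetilde O(n^{-1/4}).\tag{S.7}$$

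Let $\zeta_i'$ be the part of $\zeta_{is}$ that comes from opponents outside $A$. Hoeffding's inequality gives $\zeta_{is}-\zeta_i'=\widetilde O(\sqrt{|A|/n})=\widetilde O(n^{-1/4})$. Given $\mathcal F_{s-1}$, the variables $\zeta_i'$, $i\in A$, involve disjoint sets of comparisons, so they are independent. They are sub-Gaussian, and their first three conditional moments are $0$, $\sigma_i^2+\widetilde O(n^{-1/2})$ and $O(m^{-1/2})$. Truncation at $\log n$ and Hoeffding's inequality prove (S.7).

By Lemma 2,

$$x_{is}=\sum_{l<L}\rho_i^l\zeta_{i,s-l}+\widetilde O(n^{-1/2}),\qquad 0\le s\le3.$$

Up to $\widetilde O(n^{-1/2})$, the monomial is thus a sum of $O(L^3)$ products of at most three $\zeta$'s, with bounded deterministic coefficients. In each product, apply (S.7) to the factors from the latest period, absorbing any earlier factors into $z_i$. If the product has the form $\zeta_{is}^2\zeta_{is'}$ with $s'<s$, apply (S.7) once more to $\sigma_i^2\zeta_{is'}$. This replaces each product by the expectation it would have for independent $N(0,\sigma_i^2)$ variables. These expectations sum to $\mathbb EP(\xi_i)+O(q_1^L)$. ∎

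Put $d_{is}=x_{is}-x_{i,s-1}=\sqrt m\,D_{is}$. Computing the Gaussian covariances in Lemma 3, we get

$$\frac1b\sum_{i\in B_k}d_{i1}\,(d_{i1},\,d_{i2},\,d_{i3})=\frac{\bar\sigma_k^2}{1+\bar\rho_k}\,\big(2,\ -(1-\bar\rho_k),\ -\bar\rho_k(1-\bar\rho_k)\big)+\widetilde O(\epsilon).\tag{S.8}$$

Moreover, for bounded deterministic $y$,

$$\frac1b\sum_{i\in B_k}y_id_{i1}(r_{i3}-r_{i2})=\widetilde O(n^{-1/2}\epsilon).\tag{S.9}$$

To see this, insert (S.2). The terms containing $\lambda_i$ are cubic and have Gaussian mean zero, so Lemma 3 applies. On $B_k$, the value $H_{is}$ is within $\widetilde O(n^{-1/2}h)$ of a common value of size $\widetilde O(n^{-1/2})$. The average of $y_id_{i1}$ is $\widetilde O(\epsilon)$, again by Lemma 3.

### S4. An expansion of the estimator

Assume now that $|\gamma|\ge c_0$, so that $\kappa$ is bounded and has two bounded derivatives. Define

$$\tau_k=\frac{1+\bar\rho_k}{\bar\sigma_k^2\bar\rho_k^2(1-\bar\rho_k)},\qquad E_k=\frac{\tau_k}b\sum_{i\in B_k}d_{i1}(\zeta_{i3}-\zeta_{i2}),\qquad \mathbb M(v)=\sum_kE_k\int_{1/2}^v\phi_k.$$

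The groups and the $d_{i1}$ are $\mathcal F_1$-measurable. Hence (S.3) gives $E_k=\widetilde O(b^{-1/2})$.

**Lemma 4.** *Uniformly in $i$ and $j$,*

$$\widehat\beta_i-\widehat\beta_j-(\beta_i-\beta_j)=\frac1{2\sqrt m}\sum_{s=2}^3(\kappa_i\zeta_{is}-\kappa_j\zeta_{js})+\mathbb M(w_i)-\mathbb M(w_j)+\widetilde O(n^{-4/7}).$$

*Proof.* **Step 1: the nodes.** Put $N_k=b^{-1}\sum_{i\in B_k}d_{i1}d_{i3}$. By (S.8), $|N_k|\ge c$ with high probability. We have

$$N_k(\widehat w_k-\bar w_k)=\frac1b\sum_{i\in B_k}d_{i1}d_{i3}(w_i-\bar w_k)+\widetilde O(n^{-1/2}).$$

Apply Lemma 3 with weights $(w_i-\bar w_k)/h$, truncated at the constant in (S.6). The Gaussian mean of $d_{i1}d_{i3}$ varies by $O(h)$ over $B_k$. The sum of $w_i-\bar w_k$ over $B_k^*$ is zero, so its average over $B_k$ is $\widetilde O(h\epsilon)$. Therefore

$$\widehat w_k-\bar w_k=\widetilde O(h\epsilon+h^2+n^{-1/2})=\widetilde O(n^{-1/2}).\tag{S.10}$$

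In particular, the nodes are increasing with high probability.

**Step 2: the ratios.** By the definition of $\widehat w_k$, we have $\sum_{i\in B_k}d_{i1}d_{i3}(W_{i1}-\widehat w_k)=0$. Expanding $\kappa(W_{i1})$ about $\widehat w_k$ therefore gives

$$N_k\{\widehat\kappa_k-\kappa(\widehat w_k)\}=\frac1b\sum_{i\in B_k}d_{i1}\{d_{i2}-\kappa(W_{i1})d_{i3}\}+\widetilde O(h^2).$$

By (2.3), $d_{i3}=\rho_id_{i2}+\zeta_{i3}-\zeta_{i2}+r_{i3}-r_{i2}$. Also $\kappa(W_{i1})=\kappa_i+m^{-1/2}\kappa'(w_i)x_{i1}+\widetilde O(m^{-1})$. Each summand thus equals

$$-\kappa_id_{i1}(\zeta_{i3}-\zeta_{i2})-\kappa_id_{i1}(r_{i3}-r_{i2})-m^{-1/2}\kappa'(w_i)x_{i1}d_{i1}d_{i3}+\widetilde O(m^{-1}).$$

By (S.9) and Lemma 3, the second and third terms average to $\widetilde O(n^{-1/2}\epsilon)$. By (S.3), replacing $\kappa_i$ by $1/\bar\rho_k$ in the first term changes its average by $\widetilde O(hb^{-1/2})$. Replacing $N_k$ by its leading term in (S.8) costs $\widetilde O(\epsilon b^{-1/2})$. In view of (S.5),

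$$\widehat\kappa_k=\kappa(\widehat w_k)+E_k+\widetilde O(h^2).\tag{S.11}$$

**Step 3: integration.** The interpolant $\sum_k\kappa(\widehat w_k)\widehat\phi_k$ differs from $\kappa$ by $O(h^2)$ between the end nodes. On the two end pieces, which have length $O(h)$, it differs by $O(h)$. By (S.10), an integral of $\widehat\phi_k-\phi_k$ over any subinterval of $[\min w,\max w]$ is $\widetilde O(n^{-1/2})$. Since $Kn^{-1/2}b^{-1/2}\asymp h^2$, (S.11) gives

$$\int_{1/2}^{w_i}(\widehat\kappa-\kappa)=\mathbb M(w_i)+\widetilde O(h^2).$$

Here $1/2$, being the mean of the $w_i$, lies in their range. Between $w_i$ and $W_{is}$ we have $\widehat\kappa-\kappa=\widetilde O(h)$. So replacing the upper limit by $W_{is}$ costs only $\widetilde O(hn^{-1/2})$.

Finally, Lemma 2 gives

$$\int_{w_i}^{W_{is}}\kappa-(W_{i,s-1}-w_i)=\frac{\kappa_ix_{is}-x_{i,s-1}}{\sqrt m}+\widetilde O(m^{-1})=\frac{\kappa_i\zeta_{is}}{\sqrt m}+\widetilde O(n^{-1}).$$

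Substituting the last two displays in (2.5) and using (2.2) completes the proof. ∎

### S5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (S.3), $\|\zeta_s\|_\infty=O_p(\sqrt{\log n})$. By (S.8), the $\mathcal F_1$-measurable event $\{\max_kb^{-1}\sum_{i\in B_k}d_{i1}^2\le C\}$ has high probability. On this event, (S.3) shows that $\mathbb M(v)-\mathbb M(v')$ is conditionally sub-Gaussian, with variance proxy at most

$$\frac Cb\sum_k\Big(\int_{v'}^v\phi_k\Big)^2\le\frac{Ch}b|v-v'|\le\frac Cn|v-v'|$$

for $v,v'\in[\min w,\max w]$. Since $\mathbb M(1/2)=0$, Dudley's entropy bound gives $\sup_v|\mathbb M(v)|=O_p(n^{-1/2})$ on this interval. Now apply Lemma 4 with $j=0$. ∎

*Proof of Theorem 2.* Put $\ell_k=\int_{w_j}^{w_i}\phi_k$. Then

$$h|w_i-w_j|^2\le\sum_k\ell_k^2\le Ch,$$

so $s_{ij}^2\asymp1/n$ under either hypothesis. The leading terms in Lemma 4 equal $(z-y)^\top\zeta_2+(z+y)^\top\zeta_3$, where

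$$z=\frac{\kappa_i\mathbf e_i-\kappa_j\mathbf e_j}{2\sqrt m},\qquad y_l=\frac{\ell_k\tau_kd_{l1}}b\quad(l\in B_k).$$

These vectors are $\mathcal F_1$-measurable, and $\|y\|_\infty=\widetilde O(n^{-1})$. The leading terms are therefore a sum of martingale differences, one for each comparison in periods 2 and 3. Each difference has an $\mathcal F_1$-measurable bound of order $\widetilde O(n^{-1})$.

Let $\Sigma$ have diagonal entries $\sigma_l^2$ and off-diagonal entries $-p_{ll'}(1-p_{ll'})/n$. This is the conditional covariance of $\zeta_s$ when $W_{s-1}=w$. By Lemma 2, the actual conditional covariances differ from $\Sigma$ by $\widetilde O(m^{-1/2})$ in operator norm. The sum of the conditional variances is thus

$$2z^\top\Sigma z+2y^\top\Sigma y+o_p(n^{-1}).$$

The term $2z^\top\Sigma z$ equals the first term of (3.1) up to $O(n^{-2})$. By (S.8), the diagonal part of $2y^\top\Sigma y$ is

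$$\frac2b\sum_k\ell_k^2\tau_k^2\,\frac{2\bar\sigma_k^4}{1+\bar\rho_k}+\widetilde O(\epsilon/n)=\frac1b\sum_k\ell_k^2V(\bar\rho_k)+\widetilde O(\epsilon/n).$$

For each $l$, Lemma 3 gives $\sum_{l'\ne l}p_{ll'}(1-p_{ll'})y_{l'}=\widetilde O(\epsilon)$. Since $\|y\|_1=\widetilde O(1)$, the off-diagonal part is $\widetilde O(\epsilon/n)$.

After division by $s_{ij}$, the conditional variances therefore sum to $1+o_p(1)$, and the conditional Lindeberg condition holds. These are the hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). This proves asymptotic normality with $s_{ij}$ in the denominator.

It remains to estimate $s_{ij}$. By (S.10)–(S.11), $\widehat\kappa_k=1/\bar\rho_k+\widetilde O(\epsilon)$. Lemma 3 then gives $m\widehat\nu_k=2\bar\sigma_k^2/\bar\rho_k^2+\widetilde O(\epsilon)$. Also $\int_{W_{j1}}^{W_{i1}}\widehat\phi_k=\ell_k+\widetilde O(n^{-1/2})$. Hence $\widehat s_{ij}^{\,2}-s_{ij}^2=\widetilde O(\epsilon/n)$. ∎

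### S6. Proof of Theorem 3

**(a)** By (2.3),

$$\sum_id_{i1}d_{i3}=\gamma\sum_i\psi'(u_i)d_{i1}d_{i2}+\sum_id_{i1}(\zeta_{i3}-\zeta_{i2})+\sum_id_{i1}(r_{i3}-r_{i2}).$$

By Lemma 3, the sum multiplying $\gamma$ is at most $-cn$ with high probability. The next sum is $O_p(\sqrt n)$ by (S.3) and (S.8). The last is $\widetilde O(\sqrt n\,\epsilon)$ by (S.9). The first term therefore determines the sign when $\sqrt n|\gamma|\to\infty$.

**(b)** Work on the $\mathcal F_3$-measurable event $\{\widehat\varsigma=\operatorname{sign}\gamma\}$, and put $\bar R=\mathbb E(R\mid\mathcal F_3)$. Given $\mathcal F_3$, the criterion is an average of at least $n^2/2$ independent terms. These are signed indicators of half-spaces in fixed dimension, and so form a bounded VC class. Symmetrization and Dudley's bound, which do not require identical distributions, give

$$\sup_{\alpha'}|R(\alpha')-\bar R(\alpha')|=O_p(n^{-1}).\tag{S.12}$$

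For a large constant $C_1$, put

$$\delta_i=|\widehat\beta_i-\beta_i|+|W_{i3}-w_i|+C_1n^{-1/2},\qquad \bar\delta^2=\frac1{n+1}\sum_i\delta_i^2.$$

Lemmas 3 and 4, (S.3) and the bound on $\sup|\mathbb M|$ give $\bar\delta^2=O_p(n^{-1})$.

For an ordered pair $(i,j)$ and a value $z$ of $Z$, define

$$t=\beta_i-\beta_j+W_{i3}-W_{j3}+z^\top\alpha,\qquad \widehat t=\widehat v_{ij}+z^\top\alpha,\qquad t^0=\frac{u_i-u_j}\gamma+z^\top\alpha.$$

Both $t$ and $\widehat t$ are within $\delta_{ij}=\delta_i+\delta_j$ of $t^0$. Put $\Delta=z^\top(\alpha'-\alpha)$. By the symmetry of $Z$, the difference $\bar R(\alpha)-\bar R(\alpha')$ is the mean, over ordered pairs and over $z$, of

$$\chi=\{2F(|\gamma|t)-1\}\{\operatorname{sign}\widehat t-\operatorname{sign}(\widehat t+\Delta)\}.$$

We bound the average of $\chi$ over pairs for fixed $z$.

If $|t^0|>\delta_{ij}$, then $t$ and $\widehat t$ have the same sign and $\chi\ge0$. Otherwise $\chi\ge-C\delta_{ij}$. By Condition 3 for $u$, an interval $I$ with $|I|\ge C_1n^{-1/2}$ contains $t^0$ for at most $Cn|I|$ choices of $j$ when $i$ is fixed, and conversely. Splitting according to which of $\delta_i,\delta_j$ is larger, we find that the negative part of $\chi$ averages at most $C\bar\delta^2$.

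Next suppose that $|z^\top\eta|\le\operatorname{osc}(u)-c_0$. Put $\Delta_1=\operatorname{sign}(\Delta)\min(|\Delta|,c_1)$ with $c_1=c_0/(2M)$, and suppose that $|\Delta_1|\ge3C_1n^{-1/2}$. If

$$-t^0/\Delta_1\in[1/3,2/3]\quad\text{and}\quad\delta_{ij}\le|\Delta_1|/6,$$

then adding $\Delta$ reverses the sign of $\widehat t$, and $\chi\ge c|\Delta_1|$.

The first requirement confines $u_i-u_j$ to an interval of length $|\gamma\Delta_1|/3$ whose points have absolute value at most $\operatorname{osc}(u)-c_0/2$. By Condition 3, at least a fraction $c|\Delta_1|$ of the pairs satisfy it. By Markov's inequality and the upper count above, the pairs that satisfy it but violate the second requirement form a fraction at most $C|\Delta_1|\bar\delta^2/\Delta_1^2$.

The average of $\chi$ is therefore at least $c\Delta_1^2-C\bar\delta^2$. This also holds when $|\Delta_1|<3C_1n^{-1/2}$, because $\bar\delta\ge C_1n^{-1/2}$. Since $\Delta$ is bounded, $|\Delta_1|\ge c|\Delta|$. Integrating over $z$ and using Condition 4 yields

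$$\bar R(\alpha)-\bar R(\alpha')\ge c\|\alpha'-\alpha\|_2^2-C\bar\delta^2.$$

Take $\alpha'=\widehat\alpha$ and apply (S.12). ∎

### S7. Proof of Theorem 4

Consider two values $(\theta,\gamma)$ and $(\theta',\gamma')$ satisfying Conditions 1–2, with the same $F$, $\eta$ and initial table. Let $\mathbb P$ and $\mathbb P'$ be the corresponding laws of the data in periods $0,\dots,S$. Let $w$ be the equilibrium table of the first value. Let $\pi$ be the vector $\theta'-\theta+(\gamma'-\gamma)w$ with its mean subtracted, and put

$$\mathcal D^2=m\|\pi\|_2^2+n(\gamma'-\gamma)^2.$$

**Lemma 5.** *We have $\operatorname{KL}(\mathbb P\,\|\,\mathbb P')\le C\{1+(S+1)\mathcal D^2\}$.*

*Proof.* By (S.1) and the conditional centering of $\zeta_s$,

$$\mathbb E\|x_s\|_2^2\le q_1^2\,\mathbb E\|x_{s-1}\|_2^2+n.$$

Hence $\mathbb E\|x_s\|_2^2\le Cn$ for all $s\ge-2L$.

Suppose that the two leagues enter period $s$ with tables $W_{s-1}$ and $W'_{s-1}$. Up to a common shift, their strength vectors differ by $y_s/\sqrt m$, where

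$$y_s=\sqrt m\,\pi+(\gamma'-\gamma)x_{s-1}+\gamma'\sqrt m\,(W'_{s-1}-W_{s-1}).$$

All winning probabilities are bounded away from $0$ and $1$. The divergence between the conditional laws of period $s$ is therefore at most

$$\frac{CT}m\sum_{i<j}(y_{is}-y_{js})^2\le C\|y_s\|_2^2.\tag{S.13}$$

In the chain rule for periods $s\ge1$, the two preceding tables coincide. Each of these periods thus contributes at most $C\mathcal D^2$.

For period $0$, the preceding table is unobserved. Couple the earlier periods of the two leagues by generating each outcome from the same uniform variable. Put $A_s^2=m\,\mathbb E\|W'_s-W_s\|_2^2$. Joint convexity of the divergence and (S.13) bound the contribution of period $0$ by $C(\mathcal D^2+A_{-1}^2)$.

Under the coupling,

$$\sqrt m\,(W'_s-W_s)=\mathcal L_sy_s+\zeta'_s-\zeta_s$$

for a predictable comparison Laplacian $\mathcal L_s$. The difference $\zeta'_s-\zeta_s$ is conditionally centered. Two coupled outcomes disagree with conditional probability $|p'_{ij,s}-p_{ij,s}|$. Hence the conditional mean of $\|\zeta'_s-\zeta_s\|_2^2$ is at most

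$$\frac1n\sum_{i\ne j}|p'_{ij,s}-p_{ij,s}|\le\frac C{\sqrt m}\|y_s\|_1\le C\|y_s\|_2.$$

By (S.1) for $\gamma'$, and then Young's inequality, for $-2L<s<0$,

$$A_s^2\le(q_1A_{s-1}+C\mathcal D)^2+C(A_{s-1}+\mathcal D)\le q_1A_{s-1}^2+C(1+\mathcal D^2).$$

Iterating from $A_{-2L}^2\le m(n+1)$ gives $A_{-1}^2\le C(1+\mathcal D^2)$. ∎

We now prove the theorem. Take

$$\gamma'=\gamma+(nS)^{-1/2},\qquad \theta_i'=\theta_i-(\gamma'-\gamma)(w_i-w_0).$$

By Lemma 1, $\theta'$ is a bi-Lipschitz image of $\theta$ with constants tending to one. So Conditions 1–3 hold with other constants. The equilibrium table and the differences $u_i-u_j$ are unchanged, so Condition 4 is also preserved when it holds.

Here $\pi=0$, and Lemma 5 gives $\operatorname{KL}(\mathbb P\,\|\,\mathbb P')\le C$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\operatorname{KL}}\ge c$. On the other hand,

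$$\beta_i-\beta_i'=(u_i-u_0)\Big(\frac1\gamma-\frac1{\gamma'}\Big),\qquad \alpha-\alpha'=\eta\Big(\frac1\gamma-\frac1{\gamma'}\Big),$$

and $|u_i-u_0|\asymp|\theta_i|$. This proves the first two bounds in part (a). The same construction with $\gamma'=-\gamma$ proves part (b).

For the third bound, keep $\gamma$ fixed. For each item $i\ne0$ whose merit lies in the middle half of the range, put

$$\theta^{(i)}=\theta+c_2\sqrt{\frac{\log n}{mS}}\;\mathbf e_i.$$

There are $N\ge cn$ such vectors, and they satisfy Conditions 1–3 with other constants. For sufficiently small $c_2$, Lemma 5 shows that each resulting law has divergence at most $\frac14\log n$ from $\mathbb P$. By Fano's inequality, any rule for identifying $i$ has average error probability at least

$$1-\frac{\frac14\log n+\log2}{\log N}\ge\frac12.$$

The corresponding vectors $\beta$ are separated by at least $c\sqrt{\log n/(mS)}$ in sup norm. Taking $\mathcal N$ to contain $(\theta,\gamma)$ and the alternatives used in the relevant case completes the proof. ∎
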